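# Seven Combination Properties, Signature by Signature: Hidden Sorts and Finite Axiomatizations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Toledo, Zohar and Barrett tabulated the Boolean combinations of seven properties used in theory combination, for four types of signatures and with respect to the set of all sorts. We determine which combinations consistent theories exhibit over each individual computable signature, with respect to each non-empty set of its sorts. The answer is given by seven laws with syntactic side conditions, and exactly fifteen sets of combinations arise. Every possible combination has an example whose axiomatization and quantifier-free satisfiability problem are both decidable. For finite signatures, with respect to all sorts, we also classify the combinations exhibited by finitely axiomatized theories. At most 20 of the 34 possible combinations survive. All 34 return if the signature may be extended by finitely many predicates and one sort that the properties ignore.

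## 1 Introduction

Each method for combining decision procedures makes demands on the theories involved. The Nelson–Oppen method [7] uses stable infiniteness and benefits from convexity. Polite combination [11, 5] uses smoothness and a form of finite witnessability. Shiny combination [12, 1] brings in the finite model property and stable finiteness. These properties can be laborious to verify, so it is useful to know when some of them force others.

Toledo, Zohar and Barrett studied this for five properties in [14] and for seven in [15]. The main result of [15] is a table with 36 rows, which are combinations of properties, and four columns, which record whether the signature is empty and whether it is one-sorted. Two rows were left open, and were shown to be impossible in [9]. An eighth property, computability of the minimal model function, was added in [13], and the cases left open there were settled in [8].

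These classifications all use the same four types of signatures. An entry says that *some* signature of a type supports a combination, which leaves a question: **which combinations are possible over a given signature, with respect to a given set of sorts?** Proper subsets of the sorts are named as future work in [15]. So are decidable axiomatizations, finite axiomatizations and decidable satisfiability. For the seven properties of [15] we prove the following.

- For every computable signature and non-empty set of sorts, we determine exactly which rows consistent theories realize (Theorem 3). The table has fifteen distinct columns. Requiring a decidable axiomatization and decidable quantifier-free satisfiability changes none of them.
- For every finite signature, with respect to all its sorts, we determine exactly which rows finitely axiomatized theories realize (Theorem 4).
- The rows lost in this way are recovered by adding finitely many predicates and one sort that the properties ignore (Theorem 5).

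Some of the laws cannot be seen through the four types. For example, with one sort and a single unary predicate, a smooth theory with the finite model property must be convex or finitely witnessable. With a unary function instead, it need be neither.

**Outline:** Section 2 fixes notation. Section 3 states the laws that exclude combinations. Section 4 states that they are complete and describes the examples. Section 5 concludes. The proofs are in the appendix.

## 2 Preliminary Notions

### 2.1 Many-sorted Logic

Signatures $\Sigma$ are countable and *computable*: their sets of sorts and symbols are decidable, and arities are computable. A *symbol* is a function or predicate symbol other than equality, possibly nullary. It *involves* the sorts in its arity. A signature is *finite* if it has finitely many sorts and symbols. Domains are non-empty, and theories are first-order and consistent.

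We fix a non-empty set $S$ of sorts and call the other sorts *hidden*. The *size* of an interpretation is $|\mathcal A|=(|\sigma^{\mathcal A}|)_{\sigma\in S}$. Sizes are compared entrywise, and a size is *finite* if all its entries are. In axioms, expressions such as $|\sigma|\le n$ abbreviate the usual cardinality sentences.

The letter $\varphi$ denotes quantifier-free formulas, and a *cube* is a conjunction of literals. Given a theory $\mathcal T$, a *model of $\varphi$* is a $\mathcal T$-interpretation satisfying it, and $\mathrm{Spec}(\varphi)$ is the class of sizes of such models. We call $\mathcal T$ *decidable* if $\mathcal T$-satisfiability of quantifier-free formulas is decidable. It is *effective* if it also has a computably enumerable (c.e.) axiomatization, or equivalently a decidable one [2].

A *minor* of $\Sigma$ has the same sorts and is obtained by deleting symbols and argument places. We only use minors that keep a decidable set of symbols and alter finitely many of those.

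The *graph* of $\Sigma$ has an edge $\tau\to\rho$ whenever some function has an argument of sort $\tau$ and value sort $\rho$. We call $(\Sigma,S)$ *anchored* if $\Sigma$ is finite, there are no hidden sorts and no predicates, no two functions (constants included) share a value sort, and the graph has no directed cycle or loop.

### 2.2 Theory Combination Properties

All properties are taken with respect to $S$.

- **SI** (stably infinite): every $\mathcal T$-satisfiable $\varphi$ has a model whose size has only infinite entries.
- **SM** (smooth): every $\mathrm{Spec}(\varphi)$ is upward closed.
- **FM** (finite model property): every $\mathcal T$-satisfiable $\varphi$ has a model of finite size.
- **SF** (stably finite): every member of $\mathrm{Spec}(\varphi)$ lies above a finite member.
- **CV** (convex): for a cube $\varphi$ and variables $x_i,y_i$ $(1\le i\le n,\ n\ge1)$ of sorts in $S$, if each $\varphi\wedge x_i\ne y_i$ is $\mathcal T$-satisfiable, so is $\varphi\wedge\bigwedge_i x_i\neq y_i$.
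- **FW** (finitely witnessable): there is a computable map $wit$ on quantifier-free formulas with two properties. First, $\varphi$ is $\mathcal T$-equivalent to $\exists\vec w.\,wit(\varphi)$, where $\vec w$ lists the new variables. Second, if $wit(\varphi)$ is $\mathcal T$-satisfiable, it has a model in which its variables name every element of the sorts in $S$.
- **SW** (strongly finitely witnessable): as FW, with the second property required of every $wit(\varphi)\wedge\delta$. Here $\delta$ is an *arrangement*, a cube specifying all equalities and disequalities on a finite set of variables of sorts in $S$.

Universal Horn theories are convex, because a product of models of the formulas $\varphi\wedge x_i\ne y_i$ satisfies all of them.

The implications SM ⇒ SI, SW ⇒ FW ⇒ FM and SW ⇒ SF ⇒ FM always hold [14, 15]. Over countable signatures, so does SI ∧ SW ⇒ SM [9, Theorem 2]. This leaves the 34 *rows* of Table 1, numbered as in [15]. We group them into six *levels*.

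| | **a**: SW | **b**: FW, SF, ¬SW | **c**: FW, ¬SF | **d**: SF, ¬FW | **e**: FM, ¬FW, ¬SF | **z**: ¬FM |
|---|---|---|---|---|---|---|
| SM, CV | 1 | 3 | 4 | 7 | 8 | 9 |
| SM, ¬CV | 2 | 5 | 6 | 10 | 11 | 12 |
| SI, ¬SM, CV | – | 15 | 16 | 19 | 20 | 21 |
| SI, ¬SM, ¬CV | – | 17 | 18 | 22 | 23 | 24 |
| ¬SI, CV | 25 | 27 | 28 | 31 | 32 | 33 |
| ¬SI, ¬CV | 26 | 29 | 30 | 34 | 35 | 36 |

*Table 1. The rows.*

The next lemma collects known arguments about witnesses. Compare [13, Theorem 4] for (i), [1] for (ii) and (iv), and [9, Lemma 3] for (iii).

**Lemma 1.** *Let $S$ be finite.*

*(i) $\mathcal T$ is FW iff, for some computable $N$, every $\mathcal T$-satisfiable $\varphi$ has a model whose size has all entries at most $N(\varphi)$.*

*(ii) $\mathcal T$ is SW if from $\varphi$ one can compute a finite $G(\varphi)\subseteq\mathbb N^S$ whose upward closure is $\mathrm{Spec}(\varphi)$. It is also SW if all its models have the same finite size.*

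*(iii) $\mathcal T$ is not SW if it has a **gap**: a model $\mathcal A$ that is a substructure of a model $\mathcal C$, and a finite size $k$ with $|\mathcal A|\le k\le|\mathcal C|$ that no model has.*

*(iv) $\mathcal T$ is not SW if it is decidable, but it is undecidable whether a given $\varphi$ has a model of size at most a given $k\in\mathbb N^S$.*

## 3 Relationships between the properties

### 3.1 General Theories

**Theorem 1.** *Whenever $(\Sigma,S)$ meets the condition of a law in Table 2, every $\Sigma$-theory satisfies its conclusion.*

| Law | Condition | Conclusion | Rows excluded |
|---|---|---|---|
| L1 | $S$ is infinite | ¬FW | levels **a**, **b**, **c** |
| L2 | $S$ has one sort | FM ⇒ SF | levels **c**, **e** |
| L3 | $\Sigma$ is finite, no sort is hidden, and all symbols are nullary | SM ∧ FM ⇒ FW; SM ∧ SF ⇒ SW | 3, 5, 7, 8, 10, 11 |
| L4 | $\Sigma$ is finite, no sort is hidden, the symbols are one unary predicate and possibly constants, and no two symbols involve the same sort | SM ∧ FM ∧ ¬CV ⇒ FW | 10, 11 |
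| L5 | only constants involve sorts of $S$, and at most one unordered pair of distinct constants shares a sort of $S$ | SI ⇒ CV | 2, 5, 6, 10–12, 17, 18, 22–24 |
| L6 | anchored, with one sort | ¬SI ⇒ FW; ¬SI ∧ CV ⇒ SW | 27, 28, 31–36 |
| L7 | anchored, with two sorts | ¬SI ∧ CV ∧ FM ⇒ SF | 28, 32 |

*Table 2. Laws for all theories.*

Law L1 is immediate, and L2 is Theorem 4 of [15]. For empty signatures without hidden sorts, L3 and L5–L7 are due to [14, 15].

### 3.2 Finitely Axiomatized Theories

Here $\Sigma$ is finite and no sort is hidden. What matters is whether a single sentence can force a domain to be infinite. A *core* is a minor whose symbols are of one of the following kinds, where $\sigma=\tau$ is allowed.

- **C1.** Unary functions $f_1,\dots,f_k$ $(k\geq1)$ forming a cycle through $k$ distinct sorts, starting at $\sigma$. Their composite is written $s:\sigma\to\sigma$.
- **C2.** A predicate $R$ on $\sigma\times\tau$.
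- **C3.** A function $f:\sigma\times\tau\to\rho$, with $\rho\notin\{\sigma,\tau\}$.
- **C4.** Two functions $f:\rho\to\sigma$ and $g:\rho\to\tau$, with $\rho\notin\{\sigma,\tau\}$.

A core *misses* the sorts it does not involve. Its *slack* is the number of sorts it misses, plus one if it is of kind C3.

**Theorem 2.** *Let $\Sigma$ be finite, with no hidden sort. Whenever it meets the condition of a law in Table 3, every finitely axiomatized $\Sigma$-theory satisfies its conclusion.*

| Law | Condition | Conclusion |
|---|---|---|
| F1 | always | FM ⇒ FW; SM ∧ SF ⇒ SW |
| F2 | there is no core | SF |
| F3 | no core has positive slack | FM ⇒ SF |
| F4 | anchored and no core misses a sort; or there are two sorts and the only symbol is a binary predicate involving both | ¬SI ∧ CV ⇒ SF |
| F5 | anchored and no core has slack at least 2 | ¬SI ∧ CV ∧ FM ⇒ SF |

*Table 3. Additional laws for finitely axiomatized theories.*

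## 4 A taxonomy of examples

### 4.1 The Table

Our main result is that there are no further laws.

**Theorem 3.** *For a computable signature $\Sigma$, a non-empty set $S$ of its sorts and a row of Table 1, the following are equivalent:*

1. *some consistent $\Sigma$-theory realizes the row with respect to $S$;*
2. *some consistent effective $\Sigma$-theory does;*
3. *no law of Table 2 that applies to $(\Sigma,S)$ excludes the row.*

**Corollary 1.** *As $(\Sigma,S)$ varies, exactly fifteen sets of rows arise. They are listed in Table 4.*

| Sorts in $S$ | Laws that apply | Number of rows | Sample signature |
|---|---|---|---|
| one | L2 | 22 | a unary function |
| one | L2, L4 | 21 | a unary predicate |
| one | L2, L3 | 18 | three constants |
| one | L2, L5 | 15 | empty, with a hidden sort |
| one | L2, L3, L5 | 13 | two constants |
| one | L2, L3, L5, L6 | 8 | empty |
| finitely many, ≥ 2 | none | 34 | a function $\sigma\to\sigma$ |
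| finitely many, ≥ 2 | L4 | 32 | a unary predicate |
| two | L7 | 32 | a function $\sigma\to\sigma'$ |
| finitely many, ≥ 2 | L3 | 28 | three constants of one sort |
| finitely many, ≥ 2 | L5 | 23 | empty, with a hidden sort |
| finitely many, ≥ 2 | L3, L5 | 20 | empty, three sorts |
| two | L3, L5, L7 | 18 | empty, two sorts |
| infinitely many | L1 | 18 | a unary predicate |
| infinitely many | L1, L5 | 12 | empty |

*Table 4. All columns. Those of [15] are the ones with 8, 20, 22 and 34 rows.*

**Theorem 4.** *Let $\Sigma$ be finite, with no hidden sort. A row is realized by a finitely axiomatized $\Sigma$-theory iff it violates no applicable law of Tables 2 and 3.*

Law F1 leaves 20 rows, and all of them occur over two sorts with one function $\sigma\to\sigma$. The other 14 need a hidden sort.

**Theorem 5.** *Let $\Sigma$ be finite and let $S$ be the set of all its sorts. Every row realized over $\Sigma$ is realized, with respect to $S$, by a decidable, finitely axiomatized theory over an extension of $\Sigma$ by one hidden sort and finitely many predicates.*

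For instance, politeness (SM ∧ FW) and strong politeness (SM ∧ SW) coincide for finitely axiomatized theories over a finite one-sorted signature, by L2 and F1. With respect to one sort out of two they differ, by Theorem 5 for row 3.

The rest of this section describes the examples. Throughout, $\sigma\in S$, and $\sigma'$ is a second sort of $S$ when one is needed.

### 4.2 The Simple Cases

A *base* is a theory $\mathcal B$ with finitely many universal axioms such that:

- **(B1)** every model $\mathcal A$ is a substructure of a model of any prescribed size $\kappa\ge|\mathcal A|$;
- **(B2)** for some computable $N$, if $\varphi$ has a model $\mathcal A$, it has a model $\mathcal A'$ all of whose domains have at most $N(\varphi)$ elements.

The base is *tight* if one can always take $|\mathcal A'|\le|\mathcal A|$. Bases are decidable, by finite search.

An *infinity condition* for $\mathcal B$ is a c.e. set $I$ of sentences such that $\mathcal B+I$ is smooth, makes $\sigma$ infinite, and has the same satisfiable quantifier-free formulas as $\mathcal B$. It is *loose* if $\sigma'$ is finite in some model of $\mathcal B+I$. The *standard* condition $\{|\sigma|\ge n:n\in\mathbb N\}$ works for every base, and is loose for any $\sigma'$.

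Choose $t\ge2$ so that $\mathcal B$ has a model whose size has all entries $t$ and, in the loose case, $\mathcal B+I$ has a model with $|\sigma'|=t$. Every sufficiently large $t$ will do.

Let $k_0,k_1,\dots$ computably enumerate the halting set $K$ without repetition. Following Dekker [4], put $D=\{n:k_m>k_n\text{ for all }m>n\}$. This set is infinite and its complement is c.e. Let
$$Y_0=\mathbb N,\qquad Y_1=\mathbb N\setminus\{t+1\},\qquad Y_2=\{t\}\cup\{n\in D:n>t+1\}.$$
Writing $\psi\vee I$ for $\{\psi\vee\chi:\chi\in I\}$, define
$$\mathcal B_i=\mathcal B+\{|\sigma|\ne n:n\notin Y_i\},\qquad \mathcal B_i^*=\mathcal B_i+(|\sigma'|>t\vee I),$$
$$\mathcal B_\infty=\mathcal B+I,\qquad \mathcal B_\infty'=\mathcal B+(|\sigma|\le t\vee I).$$
The starred theories follow the pattern of the theory $\mathcal T_{2,3}$ from [1].

**Lemma 2.** *These theories are effective and SI, and they are convex iff $\mathcal B$ is. Assume tightness for the $\mathcal B_i$ and looseness for the $\mathcal B_i^*$ $(i=0,1,2)$. If $S$ is finite, then:*

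- *$\mathcal B_0,\mathcal B_0^*,\mathcal B_\infty$ are smooth, of levels **a**, **c**, **z**;*
- *$\mathcal B_1,\mathcal B_1^*,\mathcal B_2,\mathcal B_2^*,\mathcal B'_\infty$ are not smooth, and have levels **b**, **c**, **d**, **e**, **z**.*

*If $S$ is infinite, the same holds with **a** and **b** replaced by **d**, and **c** by **e**.*

### 4.3 Counters and the Busy Beaver

For finite $S$, the smooth rows of levels **b**, **d** and **e** need a quantity that formulas can force upward, but that stays fixed while domains grow. The idea occurs in the theory $\mathcal T^=_\varsigma$ of [15] and, for a hidden sort, in [13, Example 1]. Table 5 provides such a *counter* $\nu(\mathcal A)\in\mathbb N\cup\{\infty\}$ over each minor we need.

| | Ingredients | Axiom | Counter |
|---|---|---|---|
| 1 | a hidden sort $\tau$ | none | cardinality of $\tau$ |
| 2 | unary $P$ | none | cardinality of $P$ |
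| 3 | unary $f$ | $f(f(x))=f(x)$ if well-sorted, otherwise none | number of values of $f$ |
| 4 | nullary predicates $p_1,p_2,\dots$, or constants $d_0,d_1,\dots$ of one sort | none | supremum of the $n$ with $p_1,\dots,p_n$ true, or with $d_0,\dots,d_n$ distinct |
| 5 | unary $f$ with value sort in $S$ | $f$ has at most two values | cardinality of the second largest fibre (0 if $f$ is constant) |
| 6 | unary $f$ from a sort of $S$ to a hidden sort | fibres have at most two elements | number of two-element fibres |
| 7 | binary $R$ with first sort in $S$ | at most two first coordinates occur | number of second coordinates that occur |
| 8 | unary $P$ on a sort of $S$, and an atom $\alpha$ of the form $p$, $c=c'$ or $P(c)$, with $c,c'$ distinct constants | if $\alpha$, then $P$ has at most two elements | cardinality of $P$ |
| 9 | unary $P$ on a sort of $S$ | $P$ has at most two elements | as in line 1, if available |
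| 10 | two different pairs $\{c_1,c_2\}$, $\{c_3,c_4\}$ of constants, each within a sort of $S$ | $c_1=c_2\vee c_3=c_4$ | as in line 1, or as in line 4 on other symbols, if available |

*Table 5. Bases with counters.*

Let $\varsigma$ be the Busy Beaver function, which has no computable upper bound [10]. Let $\eta(n)$ be $2n+1$ for $n\in K$ and $2n$ otherwise. For $h\in\{\eta,\varsigma\}$ put
$$\mathcal B^h=\mathcal B+\{\nu\ge n\to|\sigma|\ge k: n\ge1,\ k\le h(n)\}.$$

**Lemma 3.** *Every line of Table 5 defines a tight base $\mathcal B$, which is convex exactly in lines 1–4. Suppose that $S$ is finite and a counter is available. Then $\mathcal B^\eta$, $\mathcal B^\varsigma$ and, if $|S|\geq 2$, $\mathcal B^\varsigma+(|\sigma'|>t\vee I)$ with $I$ standard are effective, smooth, and convex iff $\mathcal B$ is. Their levels are **b**, **d** and **e**.*

### 4.4 Axioms of Infinity

For finite axiomatizations, $I$ must be a single sentence. In the cores C2, C3 and C4, respectively, define for $x$ of sort $\sigma$
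$$E(x)=\{y:R(x,y)\},\qquad E(x)=\{y:f(x,y)=v\},\qquad E(x)=\{g(e):f(e)=x\},$$
where $v$ is a variable of sort $\rho$.

| Core | Convex base | Non-convex base | $I$ |
|---|---|---|---|
| C1 | $s(x)\ne x$ | $s(x)\ne x$, and at most two $x$ have $s(s(x))=x$ | $s$ maps its image onto itself, non-injectively |
| C2 | no axiom | at most two $x$ have $E(x)$ incomparable under inclusion with some $E(x')$ | $\forall x\exists x'.\,E(x)\subsetneq E(x')$ |
| C3 | no axiom | $f$ has at most two values | $\exists v\forall x\exists x'.\,E(x)\subsetneq E(x')$ |
| C4 | no axiom | at most one pair equals $(f(e),g(e))$ for more than one $e$ | $\forall x\exists x'.\,E(x)\subsetneq E(x')$ |

*Table 6. Bases over cores.*

**Lemma 4.** *Let $\Sigma$ be finite, with no hidden sort. The theories in Table 6 are bases, convex or not as indicated, and $I$ is an infinity condition for both bases in its line. If the core has positive slack, $I$ is loose for a suitable $\sigma'$. The convex base of C1 is tight.*

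### 4.5 Theory Operators

We use three operators. They generalize, respectively, the operator $(\mathcal T)_s$, the theory $\mathcal T^3_{2,3}$ and the theory $\mathcal T^{\neq}_{1,\infty}$ of [14, 15].

- **Lifting.** A theory $\mathcal T$ over a minor becomes a $\Sigma$-theory as follows. Deleted predicates are false, deleted functions are constant, the other symbols ignore their deleted places, and the induced structure satisfies $\mathcal T$.
- **Pinning.** Suppose that no symbol involves $\pi\in S$. Take a theory $\mathcal T$ on the other sorts, considered with respect to $S\setminus\{\pi\}\neq\emptyset$, and add $|\pi|=j$.
- **Switching.** Suppose that $S$ is finite, and that some $\mathcal B$-unsatisfiable cube holds in a structure whose size has all entries $j$. Take a theory $\mathcal T$ built from $\mathcal B$ with $t\ge j$. Admit as further models all structures whose size has all entries at most $j$.

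**Lemma 5.** *The operators preserve effectiveness and, over finite signatures, finite axiomatizability.*

*(i) Lifting preserves the truth and falsity of the six properties other than SW, and the hypotheses of Lemma 1(ii)–(iv).*

*(ii) Pinning or switching one of the five non-smooth theories of Lemma 2 gives a theory of the same level that is not SI. It is convex if $j=1$ and $\mathcal B$ is convex, and it is not convex if $j\ge2$.*

In all our examples, SW is settled by Lemma 1 or by the failure of FW or SF. Lifting therefore preserves their rows, and it suffices to construct them over minors.

## 5 Conclusion

The seven properties of [15] are now classified for every computable signature and non-empty set of sorts, with effective examples throughout. For finitely axiomatized theories the classification covers all finite signatures without hidden sorts.

Two problems remain. Theorem 5 enlarges the signature, so it does not determine the finitely axiomatizable rows of a *fixed* signature with hidden sorts. We have also not included the minimal model function of [13, 8].

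# Appendix

We use compactness, completeness, Ehrenfeucht–Fraïssé games, and Dickson's lemma, which says that every subset of $\mathbb N^n$ has finitely many minimal elements.

## A Proof of Lemma 1

(i) Given a witness, let $N(\varphi)$ be the number of variables of $wit(\varphi)$. Given $N$, conjoin to $\varphi$ the equation $w=w$ for $N(\varphi)$ fresh variables $w$ of each sort in $S$.

(ii) For $m\in\mathbb N^S$, let $\gamma_m$ mention $m_\sigma$ fresh variables of each sort $\sigma\in S$ and say that they are distinct. If all models have size $m$, then $\varphi\wedge\gamma_m$ is a strong witness. For the other claim, put
$$wit(\varphi)=\varphi\wedge\bigvee_{\varepsilon}\ \bigvee_{m\in G(\varphi\wedge\varepsilon)}(\varepsilon\wedge\gamma_m),$$
where $\varepsilon$ ranges over the arrangements of the $S$-sorted variables of $\varphi$. Every model of $\varphi$ satisfies some $\varepsilon$ and has size above a corresponding $m$. This gives the required equivalence.

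Let $\mathcal A$ be a model of $wit(\varphi)\wedge\delta$. Let $W$ be the set of $S$-sorted variables of this formula, and let $k$ count their values in each sort. Some disjunct $\varepsilon\wedge\gamma_m$ holds, so $k\ge m$, and $\varphi\wedge\varepsilon$ has a model of size $k$. In it, reassign the variables of $W$ outside $\varphi$ to reproduce the equality pattern of $W$ in $\mathcal A$. The result satisfies $wit(\varphi)\wedge\delta$, and $W$ names all its elements of sorts in $S$.

For the last two parts, suppose that $wit$ is a strong witness. If $\delta$ covers the $S$-sorted variables of $wit(\varphi)$ and $wit(\varphi)\wedge\delta$ is $\mathcal T$-satisfiable, then the numbers of classes of $\delta$ form a size in $\mathrm{Spec}(\varphi)$.

(iii) Satisfy $wit(x=x)$ in $\mathcal A$. The same assignment works in $\mathcal C$. Further variables with values in $\mathcal C$ give an arrangement with exactly $k$ classes. Hence there is a model of size $k$, a contradiction.

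(iv) The formula $\varphi$ has a model of size at most $k$ iff $wit(\varphi)\wedge\delta$ is $\mathcal T$-satisfiable for some arrangement $\delta$ of the $S$-sorted variables of $wit(\varphi)$ with at most $k$ classes. This is decidable, a contradiction. ∎

## B Proof of Theorem 1

**Lemma 6.** *Let $\Sigma$ be finite with no hidden sort, and let $\mathcal T$ be convex and not SI. Then there are a sort $\pi$ and a $\mathcal T$-satisfiable cube $\varphi_0$ without disequalities, all of whose models have $|\pi|=1$. In the anchored case, all models of $\mathcal T$ have $|\pi|=1$.*

*Proof.* Some $\mathcal T$-satisfiable cube has no model with all domains infinite. Naming terms by variables, write it as $\varphi_0\wedge\bigwedge_i x_i\ne y_i$, with no disequalities in $\varphi_0$. Suppose that no sort works for $\varphi_0$. Then every disequality between distinct fresh variables is consistent with $\varphi_0$. By convexity, the whole cube is consistent with any finitely many of them. Compactness gives it a model with all domains infinite, a contradiction.

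In the anchored case, every structure has a substructure with one element per sort: choose these elements in a topological order of the graph. The cube $\varphi_0$ consists of equations, so it holds there. Thus $\varphi_0$ can be satisfied in every model. ∎

**L1.** The finitely many variables of $wit(x=x)$ cannot name elements of infinitely many sorts.

**L2.** A model either has finite size already, or is larger than the finite model supplied by FM.

**L3.** A structure is determined up to isomorphism by its size and its *description* $d$, the ground formula recording the nullary predicates and the equalities between constants. There are finitely many descriptions. For each, fix the finite set $G_d$ of minimal finite members of $\mathrm{Spec}(d)$.

Let $N$ exceed the number of variables of $\varphi$ plus the number of constants. Compute the set $M_d$ of sizes of all interpretations, whether or not models of $\mathcal T$, that satisfy $\varphi\wedge d$ and have at most $N$ elements per sort. Then $\varphi$ can be satisfied in a structure with description $d$ iff its size lies above a member of $M_d$.

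By smoothness, the finite members of $\mathrm{Spec}(\varphi)$ are exactly the finite sizes above some entrywise maximum $\max(g,m)$, with $g\in G_d$ and $m\in M_d$. Under FM, Lemma 1(i) applies. Under SF, Lemma 1(ii) applies.

**L4.** Let $p(\mathcal A)$ and $q(\mathcal A)$ count the elements inside and outside the predicate, in its sort. Take $N$ as above. Whether $\varphi$ can be satisfied in $\mathcal A$ depends monotonically on $p$, $q$ and the cardinalities of the other sorts, all truncated at $N$.

Assume SM, FM and ¬CV. Suppose that models with $p,q\ge k$ exist for every $k$. Smoothness gives such models with all other sorts infinite. Then every satisfiable quantifier-free formula is $\mathcal T$-satisfiable, so $\mathcal T$ is convex. Hence, for some $k$, every model has $p<k$ or $q<k$.

For $i,j\le k$, let $\chi_{ij}$ be a cube naming $i$ distinct elements inside the predicate and $j$ outside it. By FM there is an $M$ such that each $\mathcal T$-satisfiable $\chi_{ij}$ has a model with at most $M$ elements per sort.

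Given a model $\mathcal A$ of $\varphi$, put $i=\min(p(\mathcal A),k)$ and $j=\min(q(\mathcal A),k)$. Smoothness gives a model $\mathcal C$ of $\chi_{ij}$ with exactly $M+N+k$ elements per sort. If $p(\mathcal A)<k$, then $p(\mathcal C)\ge p(\mathcal A)$. Otherwise $p(\mathcal C)\ge k$, so $q(\mathcal C)<k$ and $p(\mathcal C)\ge N$. The same reasoning applies to $q$. Thus $\varphi$ can be satisfied in $\mathcal C$, and Lemma 1(i) gives FW.

**L5.** Let $\varphi$ be a $\mathcal T$-satisfiable cube, and let $c,c'$ be the exceptional pair, if there is one. By SI, choose a model $\mathcal A$ of $\varphi$ that is infinite in all sorts of $S$, with $c\ne c'$ if that is consistent with $\varphi$.

Let $\sim$ be the equivalence on $S$-sorted variables and constants generated by the equations of $\varphi$, together with $c\sim c'$ if $\mathcal A\models c=c'$. Every model of $\varphi$ identifies $\sim$-equivalent terms, and two constants are equal in $\mathcal A$ iff they are equivalent.

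We can therefore reassign the $S$-sorted variables in $\mathcal A$ so that equality is exactly $\sim$. This preserves $\varphi$, since no other symbols involve $S$. The result satisfies every disequality between $S$-sorted variables that is consistent with $\varphi$.

**L6.** There is at most one symbol, a constant. If there is an infinite model, every satisfiable quantifier-free formula can be satisfied in it, so SI holds. Otherwise compactness bounds the sizes of models, and Lemma 1(i) gives FW. The second implication follows from Lemmas 6 and 1(ii).

**L7.** By Lemma 6, one sort is always a singleton. Argue as for L2 with the other. ∎

## C Proof of Theorem 2

The following is a standard pruning argument for forests of bounded height.

**Lemma 7.** *If a finite signature has no core, every first-order formula true in an interpretation is true in a finite substructure containing the values of its free variables.*

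*Proof.* All symbols have at most one argument, each sort is the argument sort of at most one function, and the graph is acyclic. So the elements form a forest of bounded height, in which the parent of an element is its function value. Colour each element by its sort, its predicates, and the constants and free variables naming it. Rewrite the formula using the colours and the parent relation, with quantifier rank at most $q$, where $q\ge1$.

Define the *type* of a node recursively as its colour together with the number of its children of each type, truncated at $q$. There are finitely many types. Among the roots, and then among the children of each kept node, keep $q$ nodes of each type, or all of them if there are fewer.

Kept nodes retain their types, and every occurring type survives. In particular, all sorts and all named elements survive, so we obtain a finite substructure.

Duplicator wins the $q$-round game by maintaining a type-preserving isomorphism between the ancestor closures of the chosen nodes. This is possible because a round uses at most one new root and at most one new child of any node. ∎

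**F1.** Finite models of $\varphi$ can be enumerated, and so can refutations of $\varphi$ from the axioms. Under FM one of the two searches succeeds. This gives the bound in Lemma 1(i).

Now assume SM and SF. Enumerate the finite models of $\varphi$, and let $G$ be the set of sizes found so far. In parallel, for each such $G$, search for a proof from the axioms that $\varphi$ implies "the size lies above a member of $G$". By SF and Dickson's lemma this is eventually true, and hence provable. By smoothness, the resulting $G$ is as in Lemma 1(ii).

**F2.** Apply Lemma 7 to the conjunction of $\varphi$ and the axioms.

**F3.** Let $\mathcal A$ be a model of $\varphi$. If all its domains are infinite, FM supplies a smaller finite model. Otherwise fix a sort $\pi$ with $\pi^{\mathcal A}$ finite.

Instantiate all arguments of sort $\pi$ in all possible ways, and replace functions into $\pi$ by predicates describing their values. This gives a structure on the remaining sorts over a finite signature $\Sigma'$. Formulas translate to $\Sigma'$ by unnesting terms and expanding the quantifiers over $\pi$.

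We claim that $\Sigma'$ has no core. A symbol of $\Sigma$ with two arguments outside $\pi$ would give a core of kind C3 or a core missing $\pi$. So would a function with value sort outside $\pi$ that has both an argument in $\pi$ and one outside it. Hence all symbols of $\Sigma'$ are at most unary, and its unary functions are unary functions of $\Sigma$. A core among them would miss $\pi$.

Lemma 7 now shrinks the remaining sorts while preserving $\varphi$ and the axioms.

**F4 and F5, anchored case.** By Lemma 6, some sort $\pi$ is a singleton in every model. If it is the only sort, SF is clear. Otherwise delete $\pi$, any function into it, and all argument places of sort $\pi$. The theory becomes a finitely axiomatized theory on the other sorts, with the same status for FM and SF.

A core of the new signature is a core of $\Sigma$ missing $\pi$, with its slack reduced by one. So F2 gives F4, and F3 gives F5.

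**F4, for a predicate $R$ on $\sigma\times\tau$.** Take $\varphi_0$ and $\pi$ from Lemma 6, say with $\pi=\sigma$, and fix a model $\mathcal A_0$ of $\varphi_0$. Suppose a model $\mathcal A$ has elements with $R(x,y)$ and $\neg R(x,y')$. Send all variables of sort $\sigma$ to $x$. Send each variable of sort $\tau$ to $y$ or $y'$, according to whether its value in $\mathcal A_0$ is related to the unique element of $\sigma^{\mathcal A_0}$. This satisfies $\varphi_0$, so $|\sigma^{\mathcal A}|=1$.

Thus in every model $R$ depends on only one argument. Treat it as a unary predicate and apply Lemma 7. ∎

## D Proof of Lemma 2

The models of each theory include those of $\mathcal B+I$ and are models of $\mathcal B$. So all the theories have the same satisfiable quantifier-free formulas as $\mathcal B$. This settles decidability and convexity. The axioms are c.e., and SI follows from the smoothness of $\mathcal B+I$.

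The theory $\mathcal B_0$ is smooth by (B1). The models of $\mathcal B_0^*$ are those of the two smooth theories $\mathcal B+(|\sigma'|>t)$ and $\mathcal B+I$, so it is smooth too. Each of the five theories in the second list has a model with $|\sigma|=t$ and none with $|\sigma|=t+1$, so it is not smooth. By (B1), $\mathcal B_1$ has a gap.

By (B2) and (B1), a satisfiable $\varphi$ has a $\mathcal B$-model in which $|\sigma|$ is any chosen member of $Y_i$ above $N(\varphi)$, and the other entries equal $\max(N(\varphi),t+1)$. So $\mathcal B_i$ and $\mathcal B_i^*$ have FM. For finite $S$ and $i\le1$ they have FW.

Let $\Delta_n$ say that $n$ variables of sort $\sigma$ are distinct. For $i=2$, FW applied to $\Delta_n$ would give a computable $b$ such that $D$ meets $[n,b(n)]$ for all $n>t$. Given $x$, search for an $n>t$ with $k_m>x$ throughout that interval. Such an $n$ exists because $k_m\to\infty$. By the definition of $D$, we then have $k_m>x$ for all $m\ge n$. This decides whether $x\in K$, a contradiction.

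Suppose that $\mathcal B$ is tight and $\mathcal A$ is a $\mathcal B_i$-model of $\varphi$. Take $\mathcal A'$ from (B2). Enlarge its sort $\sigma$ to cardinality $|\sigma^{\mathcal A}|$ if that is finite, and to a member of $Y_i$ otherwise. This proves SF. For $\mathcal B_0$ and finite $S$, the sizes of the models bounded by $N(\varphi)$ form a set $G(\varphi)$ as in Lemma 1(ii).

If $I$ is loose, $\Delta_{t+1}$ has a $\mathcal B_i^*$-model with $|\sigma'|=t$. Every model with $|\sigma'|\le t$ has $\sigma$ infinite, so SF fails. The same formula refutes FM for $\mathcal B_\infty$ and $\mathcal B'_\infty$.

Finiteness of $S$ was used only for FW and SW. For infinite $S$ they fail by L1. ∎

## E Proof of Lemma 3

Lines 1–4 are Horn. In lines 5–9, a cube can place three variables in a set that the axiom limits to two elements, without forcing any particular two to be equal. In line 10, name the constants by variables: neither disjunct of the axiom is forced. So lines 5–10 are not convex.

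For (B1), put new elements in no relation. Let $f$ send them to a fixed old value, one with a largest fibre in line 5. In line 6, send them instead to distinct new hidden elements. This preserves the axiom and $\nu$.

For (B2) and tightness, take the substructure generated by the values of the variables of $\varphi$ and one element of each sort. With the counter of line 4, first make the $p_i$ absent from $\varphi$ false, or the $d_i$ absent from $\varphi$ equal to $d_0$. For a suitable linear $N$, the resulting $\mathcal A'$ also satisfies $\nu(\mathcal A')\le\min(\nu(\mathcal A),N(\varphi))$.

For each counter and each $n\geq1$, the statement $\nu\ge n$ is the existential closure of a cube $\theta_n$ computable from $n$, which lists the objects counted. There is a model with $\nu=n$ and at most $2n$ elements per sort. In line 8, take $\alpha$ false for this.

Both functions $h$ are nondecreasing and unbounded, and the relation $k\le h(n)$ is c.e. So $\mathcal B^h$ has c.e. axioms. Its models are the $\mathcal B$-models with $|\sigma|\ge h(\nu)$, where we read $h(0)$ as $0$ and $h(\infty)$ as $\aleph_0$.

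Every $\mathcal B$-model with $\sigma$ infinite is a model of all three theories. Hence they inherit decidability, and convexity or its failure, from $\mathcal B$. They are smooth because the extensions above preserve $\nu$.

Given a $\mathcal B^h$-model $\mathcal A$ of $\varphi$, enlarge the sort $\sigma$ of $\mathcal A'$ to $\max(|\sigma^{\mathcal A'}|,h(\nu(\mathcal A')))$ elements. This is at most $|\sigma^{\mathcal A}|$, which proves SF. For $h=\eta$ it is computably bounded, which proves FW.

In $\mathcal B^\eta$, the cube $\theta_n$ has a model with all entries at most $2n$ iff $n\notin K$. So SW fails by Lemma 1(iv).

In the two theories using $\varsigma$, the cube $\theta_n$ forces $|\sigma|\ge\varsigma(n)$, so FW fails. The last theory retains FM, by enlarging $\sigma'$, and loses SF as in Appendix D. ∎

## F Proof of Lemma 4

*Convexity.* The bases in the first column are Horn. For the second column:

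- In C1, the cube $s^2(x)=x\wedge s^2(z)=z\wedge y=s(x)$ implies $z=x\vee z=y$.
- In C2 and C3, a cube places three variables in the set that is limited to two elements, so two of them are equal.
- In C4, let a cube say that $e,e'$ have the same pair of values, that $d,d'$ do too, and that $x=f(e)$ and $x'=f(d)$. It implies $e=e'\vee d=d'\vee x=x'$.

In no case is a single disjunct implied.

*Enlarging.* In C2, add unrelated elements. In the other cores use *cloning*: choose an old element of each sort, let $r$ send new elements to it and fix old ones, and define $f(\vec x)=f(r\vec x)$ for every function. In C4, choose the element of $\rho$ to lie over the repeated pair, if there is one. These extensions preserve the bases.

They also preserve $I$. In C1, the image of $s$ and the action on it are unchanged. In C3, the sets $E(x)$ are pulled back along $r$. In C2 and C4, old sets $E(x)$ are unchanged and new ones are empty. This proves (B1) and the smoothness of $\mathcal B+I$.

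*Small models.* In C2–C4, take generated substructures.

In C1, keep the values of the subterms of $\varphi$, and keep the sorts off the cycle non-empty. Add new elements $0,1,2$ to each sort on the cycle. Put $f_i(j)=j$ for $i<k$ and $f_k(j)=j+1\bmod3$. Redirect to $0$ every function value that was discarded. New elements map to new elements and have period 3, so no new points of period 1 or 2 arise. This proves (B2).

For tightness, let $n$ be the number of subterms plus 3. If every sort on the cycle has at least $n$ elements, the construction above increases no cardinality. Otherwise some sort on the cycle has fewer than $n$ elements. Take the substructure generated by that whole domain, the values of the variables, and one element of each sort off the cycle. It has at most $2n$ elements per sort.

*The sentence $I$.* In each line, $I$ forces $\sigma$ to be infinite. It remains to extend each finite $\mathcal B$-model $\mathcal A$ to a model of $\mathcal B+I$.

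In C1, attach to every element of $\sigma^{\mathcal A}$ two infinite backward chains running through the sorts of the cycle. Then $s$ is surjective and not injective, and it has no new periodic points.

In C2–C4, add distinct elements $x_0,x_1,\dots$ of sort $\sigma$ and $y_0,y_1,\dots$ of sort $\tau$. Arrange that
$$E(x_i)=\tau^{\mathcal A}\cup\{y_0,\dots,y_i\},$$
that old pairs are unchanged, and that all other new pairs are unrelated. In C4, add one element of $\rho$ for each new related pair. In C3, choose distinct $v,v'$ of sort $\rho$, adding elements if needed, and covering the image of $f$ in the non-convex case. Give new related pairs the value $v$ and the other new pairs the value $v'$.

The sets $E(x_i)$ increase strictly and contain every old $E(x)$. So $I$ holds and the bases are preserved.

Finally, missed sorts stay finite, and so does $\rho$ in C3. This gives looseness when the slack is positive. ∎

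## G Proof of Lemma 5

The claims about axiomatizations follow from the definitions. For switching, disjoin each axiom with the sentence bounding the size.

*Lifting.* Obtain $\varphi^\circ$ from $\varphi$ in three steps. Replace atoms of deleted predicates by falsity. Replace terms headed by a deleted function $f$ by a fresh variable $z_f$. Erase the deleted arguments.

Models of $\varphi$ and of $\varphi^\circ$ convert into each other, with $z_f$ as the constant value of $f$, and with the same domains and values of the original variables. The translation is computable, takes cubes to cubes and fixes equations between variables. Conversely, every quantifier-free formula over the minor is some $\varphi^\circ$, obtained by filling the deleted places with variables.

Spectra, convexity and decidability therefore transfer in both directions. So does FW, by Lemma 1(i) or L1. A gap lifts by choosing the values of deleted functions in the smaller model.

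*Pinning.* A cube splits into a part $\varphi_0$ not mentioning $\pi$ and a set of equations and disequalities of sort $\pi$. Its spectrum is $\mathrm{Spec}(\varphi_0)\times\{j\}$ if the latter part is satisfiable with $j$ elements, and is empty otherwise. Thus FW, FM, SF, their failures, gaps and decidability are preserved, while SI fails. For $j=1$, all equations of sort $\pi$ are valid and convexity is preserved. For $j\ge2$, the pigeonhole principle refutes it.

*Switching.* The added models have bounded size, and satisfiability in them is decidable by finite search. So FW, FM, SF and decidability persist. In Appendix D, the failures of FW, FM and SF were witnessed by formulas $\Delta_n$ with $n>t\ge j$, which gain no models. The gap at $t+1$ also persists.

The $\mathcal B$-unsatisfiable cube now has models, all with entries at most $j$, so SI fails. If $j\ge2$, this cube and $j+1$ fresh variables refute convexity. If $j=1$, no added model satisfies a disequality between variables of a sort in $S$, so convexity persists. ∎

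## H Proof of Theorem 3 and Corollary 1

Clearly (2) implies (1), and Theorem 1 shows that (1) implies (3). We construct an effective example for each row allowed by (3), using standard infinity conditions. Levels **c** and **e** are needed only when $|S|\ge2$. Levels **a**, **b** and **c** are needed only when $S$ is finite.

**Stably infinite rows.** The *trivial base*, with no symbols and no axioms, is tight and convex. If L5 does not apply, one of lines 5, 6, 9 and 10 of Table 5 is available over a minor, and gives a tight non-convex base.

Lemma 2 then supplies all required rows, except the smooth rows of levels **b**, **d** and **e** for finite $S$. For these we may assume that L3 does not apply. By Lemma 3, it suffices to find a base with a counter.

In the convex case, there is a hidden sort, a predicate with an argument, a function with an argument, or an infinite supply of nullary symbols on finitely many sorts. Use line 1, 2, 3 or 4, respectively.

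In the non-convex case, L5 does not apply either. Use the first of the following cases that holds.

1. A function with an argument involves a sort of $S$. Use line 5 or 6.
2. There is a hidden sort. Use line 9 or 10, with the counter of line 1.
3. Some predicate has at least two arguments. Use line 7.
4. There is a unary predicate $P$. Line 8 is available unless L4 applies.
5. All symbols are nullary. There are then infinitely many, and we use line 10 with the counter of line 4.

If L4 applies, only row 5 is still required. Let $\sigma$ be the sort of $P$, and add to the base of line 9 the c.e. set of axioms
$$|\sigma|=n\to\exists x.P(x)\qquad(n\in K).$$
When enlarging $\sigma$, we can put one new element into $P$ if $P$ is empty. So this theory is smooth and has the same satisfiable quantifier-free formulas as its base. In particular, it is decidable and not convex.

If passing to a small substructure removes an element of sort $\sigma$, there is room to add one to $P$ when $P$ is left empty. This gives SF and FW. The cube naming $n$ distinct elements outside $P$ has a model with entries at most $n$ iff $n\notin K$. So SW fails by Lemma 1(iv).

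**Rows that are not stably infinite.** For rows 25 and 26, require every sort of $S$ to have exactly one element, or exactly two, and use Lemma 1(ii).

Pinning with $j=1,2$, over the trivial base, gives levels **b**, **d** and **z** when $|S|\ge2$. It gives levels **c** and **e** when $|S|\ge3$.

Suppose $|S|\le2$ and $(\Sigma,S)$ is not anchored. Then there is a hidden sort $\tau$, a predicate, or a pair of functions with the same value sort. Failing these, $\Sigma$ is finite and its graph has a cycle. Over a minor, take respectively the base
$$|\tau|=1,\qquad\neg p,\qquad c\ne c',\qquad\forall x.\,s(x)\ne x.$$
Each is Horn and tight, the last by Lemma 4. Each is violated in a structure whose size has all entries 1, and hence in an extension with all entries 2. Switching with $j=1,2$ gives all remaining rows.

In the anchored case with one sort, only row 29 remains. Take $|\sigma|\in\{1,3\}$. This theory has bounded models and a gap, and it is not convex.

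In the anchored case with two sorts, only rows 30 and 35 remain. Add $|\sigma'|\le t+1$ to $\mathcal B_1^*$ and $\mathcal B_2^*$ over the trivial base. Both theories are decidable, and neither is SI or convex. Every formula satisfiable in them has a model with $|\sigma'|=t+1$ and $|\sigma|$ any member of $Y_i$ above its number of variables. So both have FM, and the first has FW. Both fail SF, and the second fails FW, exactly as in Appendix D. This proves Theorem 3.

**The corollary.** The condition of L4 is incompatible with those of L3 and L5–L7. The condition of L6 implies those of L3 and L5. Under the condition of L7, those of L3 and L5 are equivalent. For infinite $S$, only L1 and L5 can apply. This leaves the fifteen cases of Table 4, each attained by its sample signature.

Rows 1 and 4 distinguish the cases $|S|=1$, $2\le|S|<\infty$ and $S$ infinite. Within these groups the numbers of rows differ, except for the two columns with 32 rows. Those differ at row 10. ∎

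## I Proof of Theorem 4

Necessity follows from Theorems 1 and 2. Law F1 excludes rows 3 and 5 and levels **d** and **e**. The examples in Appendix H for the other rows of levels **a** and **b** are finitely axiomatized. It remains to treat level **z** when there is a core, and level **c** when there is a core of positive slack.

Lemmas 2 and 4 give the stably infinite rows of these levels, through $\mathcal B_\infty$, $\mathcal B'_\infty$, $\mathcal B_0^*$ and $\mathcal B_1^*$. A non-convex base refutes some satisfiable cube. Switching with a large $j$ therefore gives rows 30 and 36. Only rows 28 and 33 are left.

Call a core *switchable* if one of the following Horn axioms is available. Any extra constants or nullary predicates are obtained from symbols outside the core.

- For C1: $s(x)\ne x$.
- For C2 or C4 with $\sigma=\tau$: $\neg R(x,x)$ or $f(e)\ne g(e)$.
- For C2–C4: $\neg p$ or $c\ne c'$.
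- For C3 or C4: $f(\vec x)\ne c$, exchanging the roles of $f$ and $g$ if necessary.
- For C2 with $\sigma\ne\tau$: $\neg R(c,y)$, exchanging the roles of the two places if necessary.

The constructions of Appendix F preserve these axioms. Indeed, enlarging creates no new function values and no new $R$-pairs. Every related pair added for $I$ has a new first coordinate, different from its second. In C3 we can choose $v,v'\ne c$.

Each axiom thus defines a convex base with infinity condition $I$, which is loose if the slack is positive. Each is violated in a structure with singleton domains. So switching with $j=1$ gives row 33, and also row 28 when the slack is positive.

If $(\Sigma,S)$ is not anchored and a core is not switchable, the list leaves two possibilities.

- **(α)** The core is C2 with $\sigma\ne\tau$, there is no other predicate, and no function has value sort $\sigma$ or $\tau$.
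- **(β)** The core is C3 or C4, there are no predicates, and no two functions share a value sort. The graph then has a cycle.

**Row 33.** Assume that neither F2 nor F4 applies. If some core misses a sort, pin that sort with $j=1$. Otherwise $(\Sigma,S)$ is not anchored. Take any core. If it is switchable we are done, and in case (β) the cycle provides a switchable core.

In case (α), the only sorts are $\sigma$ and $\tau$, and the only symbol is a predicate. As F4 does not apply, it has at least three places. Two of them have the same sort and give a core missing a sort, a contradiction.

**Row 28.** Assume that neither F3 nor F5 applies. In the anchored case, some core has slack at least 2. It misses a sort, and still has positive slack once that sort is removed. Pin that sort with $j=1$.

Otherwise take a core of positive slack. We may assume it is not switchable.

*Case (α).* The core misses a sort $\sigma'$. Use the axiom
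$$|\sigma'|=1\ \vee\ \big(\text{the sets }E(x)\text{ form a chain}\ \wedge\ (|\sigma'|\ge3\vee I)\big).$$
For FW, take a small substructure, and enlarge $\sigma'$ to at least three elements if the second disjunct held. A disequality of sort $\sigma'$, in a model with $|\sigma'|=2$, refutes SF. A cube exhibiting two incomparable sets forces $|\sigma'|=1$ and refutes SI.

The axiom is preserved by duplicating elements of $\sigma$ and $\tau$ together with their relations. It is also preserved by enlarging $\sigma'$ when $|\sigma'|\ge2$. Given a satisfiable cube, choose a model with $|\sigma'|\ge2$ if possible. These operations then separate, simultaneously, all variables that the cube does not force to be equal. So the theory is convex.

*Case (β).* If a cycle misses a sort, it is a switchable core of positive slack. Otherwise the graph is a single cycle through all sorts, since a further edge would give a shorter cycle. Each sort is then an argument sort of exactly one function. So our core is $f:\sigma\times\sigma\to\rho$. The other functions, reduced to one argument each, compose to a map $g:\rho\to\sigma$.

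Take the Horn axiom $f(g(u),g(u))\ne u$, with the sentence $I$ of C3. Cloning preserves both. For (B2), use the construction for C1, with the unary functions fixing $0,1,2$, with $f(j,j)=j+1\bmod3$, and with all undefined values equal to $0$.

The axiom forces $|\rho|\ge2$. So the extension for C3 can use old elements $v,v'$, leaving $\rho$, $g$ and the old values of $f$ unchanged. Thus $I$ is a loose infinity condition with $\sigma'=\rho$. Switching with $j=1$ gives row 28. ∎

## J Proof of Theorem 5

We use the theorem of Craig and Vaught [3], which strengthens one of Kleene [6]:

> If a theory in a finite one-sorted signature has a c.e. axiomatization and only infinite models, then its models are exactly the reducts of the models of one sentence with additional predicates.

Let $\mathcal T$ be the effective example from Appendix H. Add a sort $\pi$ and axioms making it infinite. Code structures by the disjoint union of their domains and the graphs of their functions. Apply the theorem, and split the new predicates according to the sorts of their arguments.

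We obtain a sentence $\Psi(Q_1,\dots,Q_r)$. A $\Sigma$-structure with an added domain $\pi$ expands to a model of $\Psi$ iff it is a model of $\mathcal T$ and $\pi$ is infinite.

Literals about the $Q_i$ could change the row. To prevent this, give each $Q_i$ an extra first argument of sort $\pi$, and let $\mathcal T^+$ have the single axiom
$$\exists u.\ \Psi\big(Q_1(u,\cdot),\dots,Q_r(u,\cdot)\big).$$

Given a cube $\varphi$, identify the variables of sort $\pi$ that it equates. If this contradicts one of its disequalities, let $\varphi^\circ$ be false. Otherwise let $\varphi^\circ$ be the conjunction $\varphi_0$ of its $\Sigma$-literals, together with the following clauses. For each positive and negative literal of the same $Q_i$ whose arguments of sort $\pi$ are identical, a clause says that some corresponding pair of their other arguments differs.

Every $\mathcal T^+$-model of $\varphi$ restricts to a $\mathcal T$-model of $\varphi^\circ$. Conversely, take a $\mathcal T$-model of $\varphi^\circ$. Add an infinite domain $\pi$, give the remaining variables of that sort distinct values, and choose $u$ different from all of them. Interpret the predicates at $u$ to satisfy $\Psi$, and elsewhere to satisfy the literals of $\varphi$. The clauses ensure that these literals do not conflict.

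So $\varphi$ and $\varphi^\circ$ have the same spectrum, and $\Sigma$-formulas keep their spectra. Hence $\mathcal T^+$ is decidable and agrees with $\mathcal T$ on SI, SM, FM, SF and FW. The hypotheses of Lemma 1(ii) and (iv) transfer, as does non-convexity.

Suppose that $\mathcal T$ is convex and each $\varphi\wedge x_i\ne y_i$ is $\mathcal T^+$-satisfiable. From each clause, choose a disequality true in one fixed model of $\varphi^\circ$. Each chosen disequality, and each $x_i\ne y_i$, is separately consistent with $\varphi_0$. Since $S$ contains all sorts of $\Sigma$, convexity makes them jointly consistent, after naming terms by variables. So $\mathcal T^+$ is convex.

Finally, a gap $\mathcal A\subseteq\mathcal C$ transfers. Expand $\mathcal A$ to a model $\mathcal A^+$ of $\mathcal T^+$. Give $\mathcal C$ the same domain of sort $\pi$ with one new element $u$. Keep the tuples of $\mathcal A^+$ at the old indices, and satisfy $\Psi$ at $u$. The result is a model of $\mathcal T^+$ extending $\mathcal A^+$, and no new sizes occur.

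Thus $\mathcal T^+$ also agrees with $\mathcal T$ on SW, and realizes the same row. ∎
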